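# The quantum memory needed to decode classical-quantum channels with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receivers that approach the Holevo capacity $C$ of a classical-quantum channel store many outputs and measure them jointly. We study the best rate $C_m$ for a receiver that keeps only $m$ qubits between channel uses, has unlimited classical memory, and may send classical feedback. For every channel with two pure outputs that are neither parallel nor orthogonal, and for coherent-state phase-shift keying of any order, we prove that
$$1-\frac{C_m}{C}=\frac{\log_2 m+O(\log\log m)}{2m}.$$
The leading term does not depend on the channel. The coding theorem holds for all finite pure-state channels, and the converse holds for those satisfying a linear-algebraic condition. We also obtain two results for mixed states: 1) for every finite classical-quantum channel, a stop signal suffices to make the gap $O(\log m/m)$, and 2) for every binary-input channel with noncommuting outputs, the gap is at least of order $1/m^2$. The codes are not claimed to be computationally efficient.

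## 1 Introduction

The Holevo capacity of a channel with classical inputs and quantum outputs (a cq channel) is attained by joint measurements on long strings of outputs [2]. Polar codes attain the symmetric Holevo rate with structured joint measurements [3], and these have efficient implementations for pure-state channels [4, 5].

Wilde, Landon-Cardinal and Hayden [1] asked how much of the decoding really has to be collective. They showed that a number of bits given by the accessible information can be recovered by coherently processing product measurements, and they evaluated the remaining fraction for binary phase-shift keying. Their count is an upper bound for one decoder. Moreover, that decoder holds all outputs coherently even while it performs product tests.

This paper measures collectiveness by the number of qubits that the receiver holds. We grant the receiver every classical resource, including noiseless feedback to the sender. A lower bound in this model therefore cannot be avoided by better codes or by classical control. Feedback does not change the capacity $C$ itself [6]. Let $C_m$ be the capacity when only $m$ qubits are kept between channel uses.

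Let $\sigma$ be the capacity-achieving average output, and let $\mathcal V$ be the real linear span of the output density operators. We call a pure-state channel *transversal* if the only $v\in\mathcal V$ with $i[\log\sigma,v]\in\mathcal V$ are the multiples of $\sigma$. Section 5 verifies this for any two pure states that are neither parallel nor orthogonal, and for coherent-state phase-shift keying. Our main result is as follows.

**Theorem 1.** *For every pure-state channel with a finite input alphabet and $C>0$, as $m\to\infty$,*
$$1-\frac{C_m}{C}\le\frac{\log m+O(\log\log m)}{2m}.$$
*If the channel is transversal, then also*
$$1-\frac{C_m}{C}\ge\frac{\log m-O(\log\log m)}{2m}.$$

Logarithms are to base 2, and implied constants depend on the channel. On a transversal channel, reaching a fraction $1-\varepsilon$ of capacity thus takes $(1+o(1))\log(1/\varepsilon)/(2\varepsilon)$ qubits.

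The factor $\frac12\log m$ has a physical origin. To avoid wasting channel uses, our receiver stops the sender as soon as its memory is full. The stopping time has about $\sqrt m$ likely values, and observing it destroys $\frac12\log m$ bits of coherence. The converse shows that every strategy pays this price, however it interleaves or superposes its messages.

The closest earlier work is that of Chung, Guha and Zheng [7]. For pure-state channels without feedback, their bound for joint measurements of bounded length gives a gap $O(\sqrt{\log m/m})$. With no quantum memory, adaptive measurements do no better than the best measurement of a single output [8]. Small quantum memories have been used to discriminate a few states [9] and to decode simplex codes [10]. We know of no published converse for the capacity with $m\ge1$ qubits of memory. For classical channels, Polyanskiy, Poor and Verdú [11] showed that stop feedback removes the square-root penalty of finite blocklength, and our codes follow that idea.

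We also treat mixed states, where our bounds do not match.

**Theorem 2.** *For every cq channel with a finite input alphabet and finite-dimensional outputs, $C-C_m=O(\log m/m)$. If no output commutes with $\sigma$, then $C-C_m=\Omega(1/m^2)$. The latter condition holds for every binary-input channel whose two outputs do not commute.*

Section 2 fixes the model and states the results we quote. Section 3 proves the inequality behind both converses. Section 4 constructs the decoders and proves Theorem 1. Section 5 applies it to the pure-loss bosonic channel, and Section 6 proves the converse for mixed states. Two estimates are derived in the appendices.

## 2 Preliminaries

A cq channel maps a letter $x$ of a finite alphabet to a state $\rho_x$ on $\mathbb C^d$. We restrict the output space to the span of the supports and assume $C>0$. Fix a capacity-achieving distribution $p$. Its average output $\sigma$ is invertible, and $D(\rho_x\|\sigma)\le C$, with equality when $p(x)>0$.

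For a string $x$, the state $\rho_x$ is the corresponding tensor product. We write $\rho_{x,\theta}$ for the same state with every factor conjugated by $\sigma^{i\theta}$. For pure outputs we use $\psi_x$ and $\psi_{x,\theta}$, both for vectors and for projectors. Powers of a positive operator are taken on its support. The fidelity is $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$.

A code of length $N$ has a uniform message $U$ and a memory $Q$ of dimension $2^m$, initially in a fixed pure state. At step $t$, the sender transmits $X_t=x_t(U,Y^{t-1})$. The receiver applies an instrument from $Q$ and the new output $B_t$ to $Q$. The instrument may depend on $Y^{t-1}$, and its outcome $Y_t$, which has finitely many values, is announced to the sender. The decision is a function of $Y^N$. We define $C_m$ as the supremum of rates achievable with vanishing average error as $N\to\infty$.

We use three known results.

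**Paving** [12, Theorem 6.1]. The indices of a Hermitian matrix $H$ with zero diagonal can be partitioned into at most $\lceil(6/\epsilon)^4\rceil$ classes, so that each resulting principal submatrix has norm at most $\epsilon\|H\|$.

**The quantum Wasserstein norm** [13]. For a traceless Hermitian operator $X$ on $n$ qudits, $\|X\|_W$ is the minimum of $\frac12\sum_t\|X_t\|_1$ over Hermitian decompositions $X=\sum_tX_t$ with $\operatorname{Tr}_tX_t=0$. Products of single-qudit channels do not increase it. An observable has dual norm at most one exactly when, for each $t$, it is within $1/2$ in operator norm of an observable that acts trivially on qudit $t$.

Put $f(\rho)=D(\rho\|\sigma^{\otimes n})$. The entropy continuity bound [13, Theorem 1], together with the bounded dual norm of $\log\sigma^{\otimes n}$, gives
$$|f(\rho)-f(\rho')|\le K_1\,(1+\|\rho-\rho'\|_W)\log n\qquad(n\ge2),\tag{1}$$
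where $K_1$ depends only on $\sigma$.

**Hirschman's bound** [14]. Let $h$ be subharmonic and bounded above on the strip $0\le\operatorname{Re}z\le\frac12$, and upper semicontinuous up to its boundary. Suppose that $h\le0$ on both boundary lines, that $h(0)=0$, and that the derivative $h'(0)$ along the real axis exists. Then
$$-\tfrac12h'(0)\ge-\int\beta(\theta)\,h(\tfrac12+i\theta)\,d\theta,\qquad \beta(\theta)=\frac{\pi}{\cosh2\pi\theta+1},\tag{2}$$
and $\beta$ is a probability density. To obtain this form, bound $h(\xi)$ by its Poisson integral and drop the left boundary. The kernel on the right boundary is $\sin2\pi\xi/(\cosh2\pi\theta+\cos2\pi\xi)$. Divide by $2\xi$ and apply Fatou's lemma as $\xi\downarrow0$.

## 3 The Deficiency of a Window

We may assume that every outcome has a single Kraus operator, by recording the Kraus index and letting the sender ignore it.

A *window* consists of $n$ consecutive steps, conditioned on the earlier record. At its start, the message has some distribution $P(u)$, and the memory $Q_0$ is in a state $\alpha_u$ with average $\bar\alpha$. We restrict $Q_0$ to the support of $\bar\alpha$. If the channel outputs are pure, each $\alpha_u$ is pure. Let $Y$ be the record within the window and $Q_n$ the final memory. The *deficiency* of the window is
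$$\delta=nC+I(U;Q_0)-I(U;YQ_n).$$
It is nonnegative by Lemma 3 below. Hence, if every window of length $n$ has $\delta\ge\delta_*$, the chain rule and Fano's inequality give
$$C-C_m\ge\delta_*/n.\tag{3}$$

Let $K_y:Q_0B^n\to Q_n$ be the composite Kraus operator, so that $\sum_yK_y^\dagger K_y=I$. A pair $(u,y)$ determines an input string $x=x(u,y)$. Define
$$S_{u,y}=P(u)\,\alpha_u\otimes\rho_x,\qquad A_{u,y}=K_yS_{u,y}K_y^\dagger,\qquad \bar A_y=\sum_uA_{u,y}.$$
Then $P(u,y)=\operatorname{Tr}A_{u,y}$ is the law of message and record.

We compare this process with one in which the receiver is fed $\sigma$ at every step. Put $T=\bar\alpha\otimes\sigma^{\otimes n}$ and $\Omega_y=K_yT^{1/2}$. Suppressing the indices $(u,y)$, define
$$G(z)=A^z\bar A^{-z}K\,T^zS^{1/2-z},\qquad q_\theta(u,y)=\|G(\tfrac12+i\theta)\|_2^2,$$
$$\Psi_\theta=\bigoplus_{u,y}A^{-i\theta}KS^{1/2+i\theta}T^{-i\theta},\qquad \Upsilon_\theta=\bigoplus_{u,y}A^{1/2}\bar A^{-1/2-i\theta}\Omega .$$
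Finally, let $g(x)=\sum_t[C-D(\rho_{x_t}\|\sigma)]\ge0$.

The next lemma adapts the interpolation proof of the recoverability theorem [15] to a process with feedback.

**Lemma 3.** *For every window and every $\theta$, we have $\sum_{u,y}q_\theta(u,y)\le1$. Moreover,*

(a) $\ \delta\ge\mathbb E\,g(X^n)+\int\beta(\theta)D(P\|q_\theta)\,d\theta$,

(b) $\ \delta\ln2\ge\int\beta(\theta)\|\Psi_\theta-\Upsilon_\theta\|_2^2\,d\theta$,

(c) $\ \delta\ge D\big(\bigoplus_y\bar A_y\,\big\|\,\bigoplus_y\Omega_y\Omega_y^\dagger\big)$.

*Proof.* Each $G$ is holomorphic and bounded on the strip, and $G(0)=KS^{1/2}$.

On the left boundary, $\|G(i\theta)\|_2^2\le\operatorname{Tr}KT^{i\theta}ST^{-i\theta}K^\dagger$. This is the probability of $(u,y)$ when the same code runs over the channel $x\mapsto\rho_{x,\theta}$ with a rotated initial memory. These numbers therefore sum to one.

On the right boundary, the operators
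$$\Lambda_{u,y}=\bar A_y^{-1/2+i\theta}A_{u,y}\bar A_y^{-1/2-i\theta}\tag{4}$$
satisfy $\sum_u\Lambda_{u,y}\le I$. Hence
$$\sum_{u,y}q_\theta(u,y)\le\|\Upsilon_\theta\|_2^2\le\sum_y\operatorname{Tr}\Omega_y^\dagger\Omega_y=1.$$

Differentiating at zero gives
$$\sum_{u,y}\langle G(0),G'(0)\rangle=\sum_{u,y}\operatorname{Tr}A(\ln A-\ln\bar A)+\sum_{u,y}\operatorname{Tr}K\big[(\ln T)S-S\ln S\big]K^\dagger .$$
The first sum is $-H(U|YQ_n)\ln2$. In the second, expand the logarithms into one term for $Q_0$ and one for each position. In the term for position $t$, sum over $y_n,y_{n-1},\dots,y_t$ in that order. Each summation preserves the trace, because $x_s$ depends only on $u$ and $y^{s-1}$. The second sum is therefore
$$\Big[H(U|Q_0)-\mathbb E\sum_tD(\rho_{X_t}\|\sigma)\Big]\ln2 .$$
The total is $-(\delta-\mathbb Eg)\ln2$.

For (a), apply (2) to $h(z)=\sum_{u,y}P(u,y)\ln\big(\|G(z)\|_2^2/P(u,y)\big)$. It is nonpositive on both boundary lines by Jensen's inequality.

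For (b), apply (2) to $h(z)=2\operatorname{Re}\sum_{u,y}\langle G(0),G(z)\rangle-2$. At $z=\frac12+i\theta$ the sum equals $\langle\Psi_\theta,\Upsilon_\theta\rangle$, and both vectors have norm at most one.

For (c), fix $u$ and follow the relative entropy between the true state of record and memory and its counterpart in the process fed with $\sigma$. Each arrival adds at most $C$, and the instruments add nothing. Averaged over $u$, the final value is at most $I(U;Q_0)+nC$. That average also equals $I(U;YQ_n)$ plus the relative entropy in (c). ∎

## 4 Decoding with Feedback and Bounded Memory

### 4.1 A Stop Signal Suff for Any Channel

We first prove the upper bound in Theorem 2. Put
$$n=\lfloor m/\log d\rfloor,\qquad k=\lfloor nC/2\rfloor,\qquad \eta=n^{-2},\qquad M=\lfloor2^k/n^6\rfloor .$$
Draw $M$ codewords of length $n$ with independent letters from $p$.

For a string $x$ of length $t\le n$, let $\Pi_x$ be the projector $\{\mathcal P_t(\rho_x)\ge2^k\sigma^{\otimes t}\}$, where $\mathcal P_t$ pinches onto the eigenspaces of $\sigma^{\otimes t}$. Since $\Pi_x\le2^{-k}\mathcal P_t(\rho_x)(\sigma^{\otimes t})^{-1}$, we have $\mathbb E\,\Pi_x\le2^{-k}I$. Appendix A shows that the quantities $\epsilon_t=\mathbb E\operatorname{Tr}\rho_x(I-\Pi_x)$ obey
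$$\sum_{t\le n}\epsilon_t\le k/C+O(\log n),\qquad\epsilon_n=O(n^{-2}).\tag{5}$$

Tests at different times need not commute, so we combine them through the operator monotone function $\varphi(z)=z/(z+\eta)$. Let $\Pi_{t,u}$ be the test for the first $t$ letters of codeword $u$. Order the pairs $(t,u)$ lexicographically. Let $Z_{t,u}$ be the sum of the tests up to and including $(t,u)$, and put
$$E_{t,u}=\varphi(Z_{t,u})-\varphi(Z_{t,u}-\Pi_{t,u})\ge0,\qquad R_t=\big(I-\varphi(Z_{t,M})\big)^{1/2},\qquad R_0=I .$$

At step $t$, the receiver stops and outputs $u$ with Kraus operator $E_{t,u}^{1/2}R_{t-1}^{-1}$, or continues with Kraus operator $R_tR_{t-1}^{-1}$. These form an instrument on the first $t$ outputs. The block ends at step $n$ in any case, so $m$ qubits suffice. The effect of stopping at time $t$ with output $u$ is $E_{t,u}$.

Let $u$ be sent, with output state $\rho$, and let $\tau$ be the stopping time. Operator monotonicity gives
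$$\Pr[\tau>t]\le\operatorname{Tr}\rho\,(I-\varphi(\Pi_{t,u}))\le\operatorname{Tr}\rho\,(I-\Pi_{t,u})+\eta.$$
By (5), $\mathbb E\tau\le k/C+O(\log n)$.

Write $H_t=\sum_{s\le t}\Pi_{s,u}$, and let $J$ be the sum of all tests for the other codewords. Convexity of the operator inverse gives
$$E_{t,u}\ge\varphi(H_t)-\varphi(H_{t-1}+J)\ge\varphi(H_t)-\varphi(H_{t-1})-\eta\,(H_{t-1}+\eta)^{-1}J\,(H_{t-1}+\eta)^{-1}.$$
The operator $J$ is independent of codeword $u$, and $\mathbb EJ\le nM2^{-k}I$. Summing over $t$, the average error probability is at most
$$\epsilon_n+\eta+n^2M2^{-k}/\eta=O(n^{-2}).$$

Choose a codebook for which $\mathbb E\tau+n^2\Pr[\text{error}]$ is at most its mean. It has $\mathbb E\tau\le k/C+O(\log n)$ and error probability $O(1/n)$. By Fano's inequality, each block carries mutual information $k-O(\log n)$. Use a random classical outer code with uniform letters across many blocks. The total length concentrates by the law of large numbers, so the rate
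$$\frac{k-O(\log n)}{k/C+O(\log n)}=C-O\Big(\frac{\log m}{m}\Big)$$
is achievable. ∎

### 4.2 A Decoder for Pure-State Channels

To obtain the exact constant, the decoder must lose only $o(\log m)$ bits apart from the cost of stopping. We achieve this by decoding with no errors at all.

Observe first that the sender can transmit an error-free bit in $O(1)$ expected channel uses. It repeats one of two letters with distinct outputs until unambiguous discrimination succeeds. This leaves the memory untouched.

**Lemma 4.** *Suppose that the memory holds one of finitely many known unit vectors $\phi_u$, and that the sender knows $u$. Using feedback and no additional memory, the receiver can learn $u$ with certainty. The expected number of error-free forward bits is $O(1+\log b_u)$, where $b_u=\sum_{u'}|\langle\phi_u|\phi_{u'}\rangle|^2$.*

*Proof.* Let $\Phi=\sum_u|\phi_u\rangle\langle\phi_u|$. The receiver measures the spectral projectors $\{\Phi\le1\}$, with outcome $j=0$, and $\{2^{j-1}<\Phi\le2^j\}$, with outcome $j\ge1$. Given $u$, we have $\mathbb E\,2^j\le1+2b_u$, so $\mathbb Ej\le\log(1+2b_u)$.

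The sender announces $i=\lceil-\log\Pr[j|u]\rceil$ in unary. The entropy of a nonnegative integer $j$ is at most $\mathbb Ej+1$, so $\mathbb Ei\le\mathbb Ej+2$. The normalized post-measurement vectors compatible with $(j,i)$ have a Gram matrix $\Gamma$ of norm at most $B=2^{i+j}$.

Pave $\Gamma-I$ with $\epsilon=1/(2B)$. The sender announces the class of $u$ using $O(1+\log B)$ bits. The Gram matrix $\Gamma'$ of this class satisfies $I/2\le\Gamma'\le3I/2$.

Write $\Gamma'=\frac12I+\frac12\Gamma''$. Then $\Gamma''$ is a Gram matrix of unit vectors $\phi''_u$, and its norm is at most 2. Since inner products agree, an isometry sends the current vector for $u$ to
$$\big(|\text{success},u\rangle+|\text{failure}\rangle|\phi_u''\rangle\big)/\sqrt2 ,$$
as in unambiguous discrimination [16]. The vectors $\phi''_u$ fit in the memory because $\Gamma'$ is nonsingular.

With probability $1/2$ the receiver learns $u$. Otherwise the parties repeat the paving step with $B=2$. The repetitions cost $O(1)$ bits in expectation. ∎

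*Proof of the upper bound in Theorem 1.* Diagonalize $\sigma=\sum_z\lambda_z|z\rangle\langle z|$. Because the outputs are pure, $C=H(\sigma)$. Put $k=m-\lceil\log d\rceil$.

For a basis string $z_1z_2\cdots$, let $\tau$ be the first $t$ with $\lambda_{z_1}\cdots\lambda_{z_t}\le2^{-k}$. This is the parsing rule of Tunstall codes [17], and $\tau=O(k)$ always. Let $\Pi_t$ project onto the strings of length $t$ with $\tau=t$.

After each arrival, the receiver measures only whether $\tau$ has been reached, and announces the result. At any time, at most $2^k$ strings have not yet stopped and at most $d2^k$ have just stopped. The state therefore fits in $m$ qubits.

Draw $M=\lfloor2^k/\sqrt k\rfloor$ codewords with independent letters from $p$. If $u$ is sent and the block stops at time $t$, the memory holds the unnormalized vector $v_u=\Pi_t\psi_{x^t(u)}$, with $\|v_u\|^2=\Pr[t|u]$. Averaged over the codebook, $\tau$ has its classical distribution for independent symbols with law $\lambda$. The overshoot is bounded, so Wald's identities give
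$$\mathbb E\tau\le k/C+O(1),\qquad\mathbb E(\tau-k/C)^2=O(k).\tag{6}$$

The sender now announces $\ell=\lceil-\log\Pr[\tau|u]\rceil$ with a prefix code of length $O(1+\log(1+\ell))$. Since $\tau$ has $O(k)$ values, $\mathbb E\ell\le\log k+O(1)$. This step costs $O(\log\log k)$ expected bits.

The parties then apply Lemma 4 to the normalized vectors $v_{u'}$ that share this value of $\ell$. Each has $\|v_{u'}\|^2\ge2^{-\ell}$ before normalization. For an independent codeword,
$$\mathbb E\,|v_{u'}\rangle\langle v_{u'}|=\Pi_t\sigma^{\otimes t}\Pi_t\le2^{-k}I.$$
Averaging over the other codewords therefore gives
$$\mathbb E\log b_u\le\mathbb E\log\Big(1+\frac{2}{\sqrt k\,\Pr[\tau|u]}\Big).$$

To bound this, put $w(t)=1+(t-k/C)^2/k$ and $\mu(t)=1/(\sqrt k\,w(t))$, so that $\sum_t\mu(t)=O(1)$. The argument of the logarithm is at most $w(\tau)\big(1+2\mu(\tau)/\Pr[\tau|u]\big)$. Both factors have expectation $O(1)$, the first by (6). Hence $\mathbb E\log b_u=O(1)$.

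Some codebook thus delivers $k-\frac12\log k-O(1)$ bits without error in $k/C+O(\log\log k)$ expected channel uses. Repeating the block and using the law of large numbers proves the bound. ∎

### 4.3 Main Result

The converse rests on two observations. Inputs compatible with a small memory generate states of low entropy. Such states are easily told apart from their rotations by $\sigma^{i\theta}$. Lemma 3, on the other hand, says that a window with small deficiency must be compatible with many rotations at once.

The first observation is a quantum blowing-up estimate in the spirit of [18]. Appendix B proves it.

**Lemma 5.** *Let $\Pi$ be a projector of rank $D$ on $n$ qudits. Every mixture $\rho$ of pure product states $\psi$ that satisfy $\langle\psi|\Pi|\psi\rangle\ge1/(4n)$ has $H(\rho)\le\log D+O(\sqrt n\log^2n)$.*

The second observation is the central step.

**Lemma 6.** *Let the channel be transversal, and fix $\gamma>0$. There are $\theta_0>0$ and $K<\infty$ such that the following holds for all large $n$ and all $\theta\in[n^{-1/2},\theta_0]$. Let $L$ be a set of strings such that every mixture $\rho$ of $\{\psi_{x,\theta}:x\in L\}$ has $f(\rho)\ge\gamma n/\log n$. Then each such $\rho$, and each mixture $\rho'$ of arbitrary unrotated states $\psi_x$, satisfy*
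$$F(\rho,\rho')\le\frac{K\log^4n}{\theta\sqrt n}.$$

*Proof.* We construct two noise channels that agree on unrotated states and differ in strength on rotated states. Continuity of entropy then forces $\rho$ and $\rho'$ apart. This use of Wasserstein continuity follows an idea of Polyanskiy and Wu [19].

*Step 1: the two channels.* Let $\mathcal V_0$ be the traceless part of $\mathcal V$. Let $\pi$ be the orthogonal projection of Hermitian matrices onto $\mathcal V^\perp$. As $\theta\to0$, the map
$$v\mapsto\pi\big(\sigma^{i\theta}v\sigma^{-i\theta}\big)/\theta\qquad(v\in\mathcal V_0)$$
converges to $v\mapsto\pi(i[\ln\sigma,v])$, which is injective by transversality. For $0<\theta\le\theta_0$ it therefore has a uniformly bounded left inverse $\mathcal J_\theta:\mathcal V^\perp\to\mathcal V_0$.

Define $\mathcal D(H)=\sigma^{i\theta}\mathcal J_\theta(\pi H)\sigma^{-i\theta}$. Its values are traceless. For every letter $x$ we have $\psi_x-\sigma\in\mathcal V_0$, and so
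$$\mathcal D(\psi_x)=0,\qquad\mathcal D(\psi_{x,\theta})=\theta\,(\psi_{x,\theta}-\sigma).$$

The replacement channel $\mathcal R(H)=\sigma\operatorname{Tr}H$ has a positive definite Choi matrix. Hence $\mathcal R\pm b\mathcal D$ are channels for a sufficiently small constant $b>0$, which we take with $b\theta_0\le1$. Put
$$a=\frac{\gamma}{4K_1\log^2n},\qquad\mathcal N_\pm=(1-a)\,\mathrm{id}+a(\mathcal R\pm b\mathcal D).$$
Write $\rho_\lambda=(\lambda\,\mathrm{id}+(1-\lambda)\mathcal R)^{\otimes n}(\rho)$. Checking on each product state shows that
$$\mathcal N_+^{\otimes n}(\rho')=\mathcal N_-^{\otimes n}(\rho'),\qquad\mathcal N_\pm^{\otimes n}(\rho)=\rho_{\lambda_\pm},\qquad\lambda_\pm=1-a\pm ab\theta.\tag{7}$$

*Step 2: Wasserstein separation.* Every state $\xi$ satisfies $f(\xi_\lambda)\le\lambda f(\xi)$ for $0\le\lambda\le1$. Indeed, convexity bounds $f(\xi_\lambda)$ by the average of $D(\xi_S\|\sigma^{\otimes S})$, where the set $S$ contains each position independently with probability $\lambda$. The chain rule and strong subadditivity give
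$$D(\xi_S\|\sigma^{\otimes S})\le\sum_{t\in S}\big[-H(B_t|B^{t-1})_\xi-\operatorname{Tr}\xi_t\log\sigma\big],$$
and the average of the right side is $\lambda f(\xi)$.

Replacing one qudit at a time shows that $\|\rho_{\lambda_+}-\rho\|_W\le an$. By (1), $f(\rho_{\lambda_+})\ge\gamma n/(2\log n)$ for large $n$. Consequently,
$$f(\rho_{\lambda_+})-f(\rho_{\lambda_-})\ge\Big(1-\frac{\lambda_-}{\lambda_+}\Big)f(\rho_{\lambda_+})\ge\frac{ab\gamma\,\theta n}{\log n}.$$
By (7), (1) and contractivity of the norm, the left side is at most $2K_1(1+\|\rho-\rho'\|_W)\log n$. Since $\theta\ge n^{-1/2}$, there is a constant $c>0$ with
$$\|\rho-\rho'\|_W\ge\Delta:=c\,\theta n/\log^4n$$
for every pair $(\rho,\rho')$ in the statement.

*Step 3: a test.* The two families of mixtures are compact and convex. The separation theorem gives an observable $O$ of dual norm at most one such that $\operatorname{Tr}O\rho-\operatorname{Tr}O\rho'\ge\Delta$ for all pairs.

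In a pure product state $\psi=\bigotimes_t\psi_t$, the variance of $O$ is
$$\|(I-\psi)O|\psi\rangle\|^2\le\sum_t\|(I-\psi_t)O|\psi\rangle\|^2\le n/4 .$$
The last inequality holds because $(I-\psi_t)O'|\psi\rangle=0$ whenever $O'$ acts trivially on qudit $t$.

Measure $O$ and compare the result with a threshold midway between the two families. By Chebyshev's inequality, this test errs with probability at most $n/\Delta^2$ on every product state in either family. The fidelity is at most the classical overlap produced by any measurement [20]. Hence $F(\rho,\rho')\le2\sqrt n/\Delta$. ∎

*Proof of the lower bound in Theorem 1.* Consider any window of length
$$n=\Big\lceil\frac mC\Big(1+\frac1{\log m}\Big)\Big\rceil .$$
By (3), it suffices to prove that $\delta\ge\frac12\log n-O(\log\log n)$.

Put $N(\theta)=\sum_{u,y}2^{-g(x)}q_\theta(u,y)$, where $x=x(u,y)$. Lemma 3(a) and Jensen's inequality give
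$$\delta\ge-\log\int\beta(\theta)N(\theta)\,d\theta.\tag{8}$$

Each $S_{u,y}$ has rank at most one. With $\Lambda_{u,y}$ as in (4), we therefore have
$$q_\theta(u,y)=\langle\chi|M_{u,y}|\chi\rangle,\qquad M_{u,y}=\Omega_y^\dagger\Lambda_{u,y}\Omega_y,\qquad|\chi\rangle=\bar\alpha^{i\theta}|\alpha_u\rangle\otimes|\psi_{x,\theta}\rangle .$$
The operators $M_{u,y}$ have total trace at most one. Each is supported on the range of $\Omega_y^\dagger$. The projector $\Pi_y$ onto that range has rank at most $2^m$, and this is the only use of the memory constraint.

*Step 1: restriction to low entropy.* Terms with $\|\Pi_y\chi\|^2<1/n$ contribute at most $1/n$ to $N(\theta)$. So do terms with $g(x)>\log n$.

Let $\Pi_y'=\{\operatorname{Tr}_{Q_0}\Pi_y\ge1/(4n)\}$, a projector on $B^n$ of rank at most $4n2^m$. For a unit vector $\alpha$ and any vector $\phi$, we have
$$\|\Pi_y(\alpha\otimes\phi)\|^2\le\langle\phi|\operatorname{Tr}_{Q_0}\Pi_y|\phi\rangle.$$
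Applying this to $\phi=(I-\Pi_y')\psi_{x,\theta}$ gives $\|\Pi_y\chi\|\le\|\Pi_y'\psi_{x,\theta}\|+1/(2\sqrt n)$. All remaining terms thus have $x$ in the set
$$L_{y,\theta}=\big\{x:\ \langle\psi_{x,\theta}|\Pi_y'|\psi_{x,\theta}\rangle\ge1/(4n),\ \ g(x)\le\log n\big\}.$$

For pure outputs, $-\operatorname{Tr}\psi_{x,\theta}\log\sigma^{\otimes n}=nC-g(x)$. By Lemma 5, every mixture $\rho$ of $\{\psi_{x,\theta}:x\in L_{y,\theta}\}$ satisfies
$$f(\rho)\ge nC-m-O(\sqrt n\log^2n)\ge\gamma n/\log n\tag{9}$$
for a constant $\gamma>0$ and all large $m$.

*Step 2: reduction to fidelities.* Put $\omega_{u,y}=\operatorname{Tr}_{Q_0}M_{u,y}$ and $\omega_y=\operatorname{Tr}_{Q_0}\Omega_y^\dagger\Omega_y$. Then $\sum_u\omega_{u,y}\le\omega_y$ and $\sum_y\operatorname{Tr}\omega_y=1$. Moreover, $\omega_y$ does not depend on $\theta$. Step 1 gives
$$N(\theta)\le\frac2n+\sum_yZ_y(\theta),\qquad Z_y(\theta)=\sum_{u:\,x(u,y)\in L_{y,\theta}}\langle\psi_{x,\theta}|\omega_{u,y}|\psi_{x,\theta}\rangle .$$

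When $Z_y(\theta)>0$, let $\zeta_{y,\theta}$ be the mixture of these states $\psi_{x,\theta}$ with weights proportional to the summands. Fidelity is monotone and jointly superadditive, so
$$F(\omega_y,\zeta_{y,\theta})\ge\sqrt{Z_y(\theta)}.$$

*Step 3: summing over rotations.* Take angles $\theta_1,\theta_2,\dots$ spaced by $n^{-1/2}$ within an interval of length $\theta_0$. Fix $y$, and omit the angles with $Z_y(\theta_j)=0$. For $\theta_j>\theta_l$, rotate both states back by $\theta_l$, which preserves $f$ and $F$. Then (9) and Lemma 6 give
$$F(\zeta_{y,\theta_j},\zeta_{y,\theta_l})\le\frac{K\log^4n}{|j-l|}.$$

Fix a purification of $\omega_y$. By Uhlmann's theorem, choose for each $j$ a purification of $\zeta_{y,\theta_j}$ whose overlap with it attains the fidelity. The Gram matrix of these unit vectors has absolute row sums $O(\log^5n)$, and hence norm $O(\log^5n)$. It follows that
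$$\sum_jZ_y(\theta_j)\le O(\log^5n)\operatorname{Tr}\omega_y .$$

Summing over $y$ gives $\sum_jN(\theta_j)=O(\log^5n)$. Now integrate over the offset of the grid. On every interval of length $\theta_0$, the integral of $N$ is $O(n^{-1/2}\log^5n)$. Since $\beta$ decays exponentially, the same bound holds for $\int\beta N$. By (8),
$$\delta\ge\tfrac12\log n-5\log\log n-O(1).$$
Dividing by $nC=m(1+O(1/\log m))$ completes the proof. ∎

## 5 Decoding the Pure-Loss Bosonic Channel

Phase-shift keying of order $q\ge2$ over a pure-loss channel produces the coherent states $|\alpha e^{2\pi ix/q}\rangle$, with received mean photon number $E=|\alpha|^2>0$. In a suitable orthonormal basis of their span,
$$|\psi_x\rangle=\sum_{j\in\mathbb Z_q}\sqrt{\lambda_j}\,e^{2\pi ijx/q}|j\rangle,\qquad\lambda_j=e^{-E}\sum_{r\equiv j\ (\mathrm{mod}\ q)}\frac{E^r}{r!}.$$
The uniform input is optimal by symmetry, so $\sigma=\operatorname{diag}(\lambda_j)$.

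The complex span of the outputs has the basis
$$v_s=\sum_j\sqrt{\lambda_{j+s}\lambda_j}\,|j+s\rangle\langle j|,\qquad s\in\mathbb Z_q,$$
with $v_0=\sigma$. Commuting with $\log\sigma$ preserves the shift $s$ and multiplies the $j$th entry by $\log(\lambda_{j+s}/\lambda_j)$. These factors sum to zero over $j$. Thus $[\log\sigma,v_s]$ is a multiple of $v_s$ only if $\lambda$ has period $s$. For $s\ne0$, such a period would force $\langle\psi_0|\psi_1\rangle=\sum_j\lambda_je^{2\pi ij/q}$ to vanish, whereas coherent states are never orthogonal. The channel is therefore transversal.

Any two pure states that are neither parallel nor orthogonal are unitarily equivalent to the case $q=2$ for some $E$, so they are covered too.

**Corollary 7.** *For phase-shift keying of fixed order $q\ge2$ and fixed energy $E>0$, let $C=H(\lambda)$ be the Holevo capacity of the constellation. With feedback and $m$ qubits of memory, the fraction of $C$ that is lost is*
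$$\frac{\log m+O(\log\log m)}{2m}.$$

The fraction of collectively decoded bits found in [1] grows as $E$ decreases. Here the energy affects only the lower-order term. The corollary is asymptotic in $m$, and it is not uniform as $E\to0$ or $E\to\infty$.

Some hypothesis is needed for the converse, even when the outputs do not commute. Suppose that the outputs are pure and $\sigma=I/d$, as for the three trine states. Then $\tau$ in Section 4.2 is deterministic and $\ell=0$. Taking $M=2^k$ gives $\mathbb E\,b_u\le2$, so the gap is only $O(1/m)$.

## 6 A Converse for Mixed States

We now prove the lower bound in Theorem 2. Suppose that no $\rho_x$ commutes with $\sigma$. For a binary channel with noncommuting outputs this is automatic, since $\sigma$ is a proper mixture of the two outputs.

By monotonicity of $C_m$, we may take $m$ large. Put $s=1/(10(m+10))$ and $n=\lceil K/s^2\rceil$, with a large constant $K$. We show that every window of length $n$ has $\delta\ge\delta_0$ for an absolute constant $\delta_0>0$. The bound $C-C_m=\Omega(1/m^2)$ then follows from (3).

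Suppose instead that $\delta<\delta_0$, with $\delta_0$ sufficiently small. By Lemma 3(b), there is $\theta\in[0,1]$ such that
$$\|\Psi_\theta-\Upsilon_\theta\|_2\le0.1,\qquad\|\Psi_{\theta+s}-\Upsilon_{\theta+s}\|_2\le0.1 .$$

Let $P(y)=\operatorname{Tr}\bar A_y$. The eigenspaces of $\bar A_y$ with eigenvalue at most $10^{-4}2^{-m}P(y)$ have total weight at most $10^{-4}$ in $\bigoplus_y\bar A_y$. By Lemma 3(c) and Pinsker's inequality, they have weight at most $10^{-3}$ in $\bigoplus_y\Omega_y\Omega_y^\dagger$. On the other eigenspaces, $(\bar A_y/P(y))^{-is}$ is within $s\ln(10^42^m)\le0.1$ of the identity.

Let a prime denote multiplication of each $y$-component by the phase $P(y)^{is}$. The preceding estimates give $\|\Upsilon'_{\theta+s}-\Upsilon_\theta\|_2\le0.1+2\sqrt{10^{-3}}$, and therefore
$$\|\Psi'_{\theta+s}-\Psi_\theta\|_2<\tfrac12.\tag{10}$$

These two unit vectors are, however, almost perfectly distinguishable. For each letter $x$, let $\{\Gamma_{x,0},\Gamma_{x,1}\}$ be the Helstrom measurement for $\rho_{x,\theta}$ against $\rho_{x,\theta+s}$, with outcome 1 favoring the latter. Since $[\rho_x,\sigma]\ne0$, the probabilities of outcome 1 differ by at least $cs$, for a constant $c>0$.

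Define a projective measurement with outcomes $b^n$ that multiplies the $(u,y)$-component on the right by $I\otimes\bigotimes_t\Gamma_{x_t,b_t}$. On $\Psi_\vartheta$, the law of $(u,y,b^n)$ is obtained by running the code with the operator
$$\rho_{x_t}^{1/2+i\vartheta}\sigma^{-i\vartheta}\,\Gamma_{x_t,b_t}\,\sigma^{i\vartheta}\rho_{x_t}^{1/2-i\vartheta}$$
inserted at step $t$. This operator has trace $\operatorname{Tr}\Gamma_{x_t,b_t}\rho_{x_t,\vartheta}$, which is thus the conditional probability of $b_t$ given the past.

Consider the statistic $\sum_t(b_t-\operatorname{Tr}\Gamma_{X_t,1}\rho_{X_t,\theta})$. For $\vartheta=\theta$, it is a martingale of variance at most $n/4$. For $\vartheta=\theta+s$, it is such a martingale plus a drift of at least $csn$. If $K$ is large, a threshold test distinguishes the two cases with error at most $0.01$. The phases $P(y)^{is}$ do not affect this test. The distance in (10) is therefore at least $\sqrt{0.99}-0.1>\frac12$, a contradiction. ∎

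## 7 Conclusion

For transversal pure-state channels, we have determined the leading asymptotic trade-off between rate and quantum memory when classical feedback is free. The fraction of the Holevo capacity that is lost is $(1+o(1))\log m/(2m)$. This covers phase-shift keying over the pure-loss channel, including the binary case considered in [1]. The converse also applies to every receiver without feedback, although we make no claim that it is tight there.

For binary-input channels with noncommuting mixed outputs, the gap lies between orders $1/m^2$ and $\log m/m$, and we have not closed this interval. The obstacle is that the record can be correlated with the channel noise, so the conditional states in Section 4.3 are no longer mixtures of product states. It is also open whether polar codes, or other efficiently decodable codes, can attain the trade-off of Theorem 1.

## Appendix A: Derivation of the Stopping-Time Estimate

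We prove (5) by comparing the pinched test with a classical random walk, following [21]. Fix a string $x$ of length $t\le n$. Write $\rho_x=\sum_ar_a|a\rangle\langle a|$ in a product eigenbasis, and write $\sigma^{\otimes t}=\sum_bs_bE_b$ with distinct eigenvalues $s_b$. There are at most $(n+1)^d$ of these.

We have $I-\Pi_x=\sum_bZ_b$, where the projectors $Z_b\le E_b$ satisfy $\|Z_b\rho_xZ_b\|\le2^ks_b$. Consequently,
$$\operatorname{Tr}\rho_x^2Z_b\le\|\rho_x^{1/2}Z_b\rho_x^{1/2}\|\le2^ks_b.$$
Put $w=(d+2)\log(n+1)$. Separating the eigenvalues $r_a$ at $2^{k+w}s_b$ gives
$$\operatorname{Tr}\rho_xZ_b\le\sum_{a:\,r_a<2^{k+w}s_b}r_a\langle a|E_b|a\rangle+2^{-w}.$$

Now draw $x$ from $p^{\otimes t}$, and draw $(a,b)$ with probability $r_a\langle a|E_b|a\rangle$. Then $\Sigma_t=\log(r_a/s_b)$ is a sum of $t$ independent, identically distributed, bounded variables of mean $C$. Summing over $b$ gives
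$$\epsilon_t\le\Pr[\Sigma_t<k+w]+n^{-2}.$$

Since $k\le nC/2$, Hoeffding's inequality gives $\epsilon_n=O(n^{-2})$. The sum $\sum_t\Pr[\Sigma_t<k+w]$ is the expected time that the walk spends below $k+w$. By Wald's identity, the first passage takes $(k+w)/C+O(1)$ steps on average. Later visits contribute at most $\sum_t\Pr[\Sigma_t<0]=O(1)$. This proves (5).

## Appendix B: Derivation of Lemma 5

Let $r=\lceil2\sqrt n\ln n\rceil$, and let $T_r$ be the Chebyshev polynomial of degree $r$. Define
$$\phi(j)=T_r\Big(\frac{n+1-2j}{n-1}\Big)\Big/\,T_r\Big(\frac{n+1}{n-1}\Big).$$
Then $\phi(0)=1$, and $|\phi(j)|\le2e^{-2r/\sqrt n}\le n^{-2}$ for $1\le j\le n$.

For a product state $\psi=\bigotimes_t\psi_t$, the operator $N_\psi=\sum_t(I-\psi_t)$ has spectrum $\{0,\dots,n\}$, and its kernel is spanned by $\psi$. Hence
$$\big\|\phi(N_\psi)\Pi|\psi\rangle-\langle\psi|\Pi|\psi\rangle\,|\psi\rangle\big\|\le n^{-2}.$$

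Let $\mathcal S$ be the span of the vectors obtained from the range of $\Pi$ by applying products of $r$ single-qudit operators. It does not depend on $\psi$, and $\dim\mathcal S\le D(nd^2)^r$. It contains $\phi(N_\psi)\Pi|\psi\rangle$. Every $\psi$ in the lemma is therefore within distance $4/n$ of $\mathcal S$.

A mixture $\rho$ of such states has weight at most $16/n^2$ outside $\mathcal S$. Pinching onto $\mathcal S$ and its complement cannot decrease entropy, so
$$H(\rho)\le1+\log D+r\log(nd^2)+\frac{16\log d}{n}=\log D+O(\sqrt n\log^2n).\qquad∎$$
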